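\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathbb{S}}
\newcommand{\cA}{\mathbb{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\spl}{\operatorname{sp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sn}[1]{[\![#1]\!]}

\title{A Sharp Threshold for Online Learning with\\ Entropy-Regularized Log-Linear Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
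\maketitle

\begin{abstract}
Entropy-regularized natural policy gradient (NPG) with averaging, temperature $\lambda$ and clipping radius $R$ keeps its log-linear policies in the parameter ball of radius $R/\lambda$. Its convergence guarantee needs a small compatible function approximation error and an exploratory initial distribution. We ask when the second requirement can be dropped, by any algorithm, if the error is uniformly negligible on a ball of radius $B$. We prove that the critical radius is exactly $R/\lambda$. Let $H$ be the effective horizon. For every value of $\lambda B/R$ in $[0,1-1/H]$, which includes the unregularized case, we construct Markov decision processes of dimension $\poly(H)$ in which the error is at most $2^{-H^4}$ for all states, actions and policies in the ball. Nevertheless, every online algorithm needs $2^{\Omega(H)}$ episodes to compete with a policy deep inside the ball. If instead $\lambda B/R\geq 1$, an inverse-polynomial error suffices for learning from polynomially many episodes, under any initial distribution.
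\end{abstract}

\noindent\textbf{Key words.} reinforcement learning, natural policy gradient, entropy regularization, lower bounds

\section{Introduction}
Policy gradient methods solve reinforcement learning (RL) problems by searching a parametric class of policies. For natural policy gradient (NPG), the standard guarantees involve two quantities \cite{AKLM}. The compatible function approximation error measures how well the score functions of a policy represent its advantage function. The distribution mismatch coefficient measures how well the initial distribution covers the states visited by a good policy.

Cayci, He and Srikant \cite{CHS} studied these quantities for entropy-regularized NPG with log-linear policies. They showed that averaging and clipping confine the iterates to the ball $\|\theta\|_2\leq R/\lambda$, so that every action keeps a positive probability. This takes care of exploring actions. For exploring states, their analysis still assumes a good initial distribution, and they point out that no construction is known for the good sampling distributions used in related analyses.

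Suppose that the first quantity is as favorable as one could hope: the error is negligible at every state and action, for every policy in a large ball. Can a learner then find the relevant states by itself? In this paper we show that the answer depends on the radius of the ball, and that it changes at $R/\lambda$. This radius arises in \cite{CHS} from a triangle inequality for one algorithm. It turns out to be an information-theoretic threshold for all algorithms.

\subsection{Main Contributions}
Let $B$ be the radius of the ball on which the error is small.
\begin{itemize}
\item \textit{An exponential lower bound below $R/\lambda$:} Our main result (Theorem \ref{thm:lower}) is that $2^{\Omega(H)}$ episodes can be necessary whenever $\lambda B\leq(1-1/H)R$. The error is exponentially small in supremum norm, and the learner knows the features and the rewards. Moreover, the ball can be larger than the parameter of the comparator by any polynomial factor. With $\lambda=0$, this shows that linear action values for a full-dimensional ball of log-linear policies do not suffice for online RL.
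\item \textit{Sharpness of the threshold:} If $\lambda B\geq R$, then $\tilde O(d^3R^2H^2/\epsilon^2)$ episodes suffice, with no assumption on the initial distribution and no dependence on the numbers of states and actions (Theorem \ref{thm:upper}). This is the easier half of the result.
\end{itemize}
The hard instances become easy for NPG once it is given a suitable initial state-action distribution (Remark \ref{rem:easy}). No polynomial amount of interaction can therefore replace such a distribution.

\subsection{Related Work}
\textit{Policy gradient with function approximation:} The guarantees in \cite{AKLM,CHS} depend on distribution mismatch. Exploration bonuses remove this dependence in linear MDPs, where the values of the bonuses are also linear \cite{PCPG}. Chen, \v{S}i\v{s}ka and Szpruch \cite{CSS} analyze regularized policy gradient when the soft Q-functions of all softmax policies, log-linear or not, are linear up to a baseline.

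\textit{Upper bounds under realizability:} If the Q-function of \emph{every} policy is linear, then RL is tractable with a simulator \cite{LSW,Yin}. It is also tractable online, statistically \cite{WGS} and with a classification oracle \cite{Mh}. Under linear Bellman completeness there are efficient online algorithms \cite{GM,Fan}. Theorem \ref{thm:lower} shows that online tractability is lost when realizability is assumed only on a ball of log-linear policies, even one that contains all the iterates NPG needs.

\textit{Lower bounds under realizability:} The closest results are the exponential lower bounds of Weisz, Amortila and Szepesv\'ari \cite{WAS} and of Wang, Wang and Kakade \cite{WWK}. They make a single Q-function linear, that of the optimal policy. We borrow their nearly orthogonal action features and their geometrically decaying survival probabilities. The new difficulty is to fit a continuum of policies at once. The lower bound of Du et al.\ \cite{DKWY} does cover all policies, but it needs an error of order $\sqrt{H/d}$, whereas ours is smaller than every inverse polynomial. Karimi and Tan \cite{KT} prove computational hardness under realizability for a softmax class that has its own features. Our bound is statistical and unconditional, and the policies and values share one feature map.

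\textit{Techniques for the upper bound:} Theorem \ref{thm:upper} uses optimistic elimination for problems of low Bellman rank \cite{OLIVE}, with a residual summed along trajectories as in \cite{XPO}. The low rank comes from the dual geometry of NPG. In the tabular case, M\"uller and Cayci \cite{MC} use this geometry to identify the NPG flow with the regularization path.

\subsection{Notation}
We write $[N]=\{1,\ldots,N\}$, $\spl(z)=\log(1+e^z)$ and $\sigma=\spl'$. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line. The expression $\poly(k)$ stands for a quantity bounded by $Ck^C$, and $\tilde O$ hides logarithms of the problem parameters.

\section{System Model and Algorithms}
We follow the setting of \cite{CHS}.

\subsection{Markov Decision Processes}
Consider a finite MDP $(\cS,\cA,P,r,\gamma)$ with $r\in[0,1]$, initial distribution $\mu$ and $H=1/(1-\gamma)$. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$. The normalized discounted state-action distribution of a policy $\pi$ is $d_\mu^\pi\circ\pi$.

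\textbf{Policy parameterization:} Given features $\phi_{s,a}\in\bR^d$ with $\|\phi_{s,a}\|_2\leq1$, let
\[
\pi_\theta(a|s)=\frac{e^{\theta^\top\phi_{s,a}}}{Z_s(\theta)},\qquad Z_s(\theta)=\sum_{a\in\cA}e^{\theta^\top\phi_{s,a}}.
\]

\textbf{Entropy regularization:} For $\lambda\geq0$, the soft value functions solve
\[
\cQ_\lambda^\pi=r+\gamma P\cV_\lambda^\pi,\qquad
\cV_\lambda^\pi(s)=\bE_{a\sim\pi(\cdot|s)}\cQ_\lambda^\pi(s,a)+\lambda\Ent(\pi(\cdot|s)),
\]
where $\Ent$ is the Shannon entropy. Let $\cV_\lambda^\pi(\mu)=\bE_{s\sim\mu}\cV_\lambda^\pi(s)$ and $\Xi_\lambda^\pi(s,a)=\cQ_\lambda^\pi(s,a)-\bE_{a'\sim\pi(\cdot|s)}\cQ_\lambda^\pi(s,a')$.

\textbf{Online access:} An episode starts at $s_0\sim\mu$ and lasts as long as the learner wishes. The learner observes the states, the rewards and the features of all actions at the visited states. It cannot start an episode anywhere else.

\subsection{Compatible Function Approximation on a Ball}
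Entropy-regularized NPG with averaging starts at $\theta_0=0$ and iterates
\begin{equation}\label{eq:npg}
\theta_{t+1}=(1-\eta_t\lambda)\theta_t+\eta_tw_t,\qquad\|w_t\|_2\leq R,
\end{equation}
where $\eta_t\lambda\leq1$ and $w_t^\top\nabla\log\pi_{\theta_t}$ is a least-squares fit of $\Xi_\lambda^{\pi_{\theta_t}}$. Hence $\|\theta_t\|_2\leq R/\lambda$. We assume that a uniformly good fit exists throughout a ball.

\begin{assumption}[Uniform compatibility]\label{as}
For every $\theta$ in $\Theta=\{\theta:\|\theta\|_2\leq B\}$ there is a $w$ with $\|w\|_2\leq R$ and
\[
\max_{s,a}\big|w^\top\nabla\log\pi_\theta(a|s)-\Xi_\lambda^{\pi_\theta}(s,a)\big|\leq\zeta.
\]
\end{assumption}
In particular, the mean-square approximation error of \cite{CHS} is at most $\zeta^2$ at every iterate in $\Theta$, under every sampling distribution.

\subsection{Optimistic Elimination}
For the upper bound, define
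\[
\varrho_\theta(s,a)=r(s,a)-\lambda\log\big(|\cA|\,\pi_\theta(a|s)\big),\qquad
\cE(\pi,\theta)=H\,\bE_{(s,a)\sim d_\mu^\pi\circ\pi}\,\varrho_\theta(s,a).
\]
If $\pi_\theta$ is optimal at all states for the regularized problem, then $\cE(\pi,\theta)$ does not depend on $\pi$. Algorithm \ref{alg} discards the parameters that fail this test. A sample from $d_\mu^\pi\circ\pi$ costs one episode of geometric length.

\begin{algorithm}[ht]
\caption{Optimistic elimination}\label{alg}
\begin{algorithmic}
\STATE Inputs: accuracy $\epsilon$, number of rounds $J$, tolerance $\Delta$, batch size $M$
\FOR{$j=1,\ldots,J$}
\STATE Choose $(\theta_j,y_j)\in\Theta\times[-3RH,3RH]$ to maximize $y$ subject to $|\widehat\cE_{j'}(\theta)-y|\leq2\Delta$ for all $j'<j$
\STATE Let $\widehat\cE_j(\cdot)$ be the empirical version of $\cE(\pi_{\theta_j},\cdot)$ from $M$ fresh samples
\STATE If $\widehat\cE_j(\theta_j)\geq y_j-\epsilon/2$, return $\pi_{\theta_j}$
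\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}
We treat the two sides of the threshold in turn.

\subsection{Exponential Sample Complexity below the Critical Radius}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n$ be a sufficiently large integer, let $K\geq1$ be an integer, and let $\rho\in[0,1-1/n]$. There are numbers $R\in[1,2]$, $B$ and $\lambda=\rho R/B$, and a family of $2^n$ MDPs, with
\[
H=n,\qquad\max\{d,B,\log|\cA|\}\leq(nK)^C.
\]
The MDPs have a single initial state, differ only in their transition kernels, and have the following properties.
\begin{enumerate}
\item[(i)] Each of them satisfies Assumption \ref{as} with $\zeta=2^{-n^4K^2}$.
\item[(ii)] Each of them has a parameter $\theta^\circ$ with $\|\theta^\circ\|_2=B/K$ such that the following holds. For every online algorithm that uses at most $2^{n/2}$ episodes and returns an arbitrary policy $\widehat\pi$, there is an MDP in the family on which
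\[
\cV_\lambda^{\pi_{\theta^\circ}}(\mu)-\bE\,\cV_\lambda^{\widehat\pi}(\mu)\geq\frac1{10n^3}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:lower}. It rests on three ideas.

First, the MDP has $n$ levels, each with $2^n$ labels, and one label $i$ is secret. Label $j$ has a feature $v_j$, so its value must be proportional to $v_j^\top v_i$. For $j\neq i$, this value must be produced by rare transitions that do not reveal $i$. Now the value of a state is the derivative of its log-partition function along the NPG flow. We therefore look for potentials $y_b(\theta)$, one per label, of which only $y_i$ moves along the flow. Then $\sum_{b\neq j}(v_j^\top v_b)y_b$ has the required derivative and small coefficients. We obtain $y_b$ by thresholding $\theta^\top v_b$ after subtracting the interference of the other labels, as in leave-one-out (cavity) arguments. The interference is computed from deeper levels, and the influence of the last level decays geometrically.

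Second, these potentials are not log-partition functions. We write them as a convex part plus a small holomorphic correction. The correction is then encoded in the multiplicities of the actions, with exponentially small error.

Third, when $\lambda>0$ the flow also contracts, so the thresholds must shrink along with it. We scale them by an affine function $T(\theta)$ that decays at rate $\lambda$. We can keep $T$ positive on the ball as long as $\lambda B\leq(1-1/n)R$. This is the only use of that condition.

\begin{remark}[The instances are easy with an exploratory distribution]\label{rem:easy}
In our instances, $\cQ_\lambda^{\pi_\theta}$ is uniformly $\zeta$-close to an affine function of $\phi_{s,a}$ for all $\theta\in\Theta$. Suppose that rollouts could start from a Kiefer--Wolfowitz design for the features $(\phi_{s,a},1)$. Least squares would then have uniform error $\zeta'=O(\sqrt d\,(\zeta+\epsilon_{stat}))$, where $\epsilon_{stat}$ is the Monte Carlo error \cite{LSW}. Run \eqref{eq:npg} for $J$ steps of size $B/(RJ)$, so that the iterates stay in $\Theta$. The Kullback--Leibler divergence from $\pi_{\theta^\circ}$ to the uniform policy is at most $2B/K$. The drift argument of \cite{AKLM,CHS} thus gives
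\[
\min_{t<J}\big(\cV_\lambda^{\pi_{\theta^\circ}}(\mu)-\cV_\lambda^{\pi_{\theta_t}}(\mu)\big)\leq2H\Big(\frac RK+\frac{BR}J+\zeta'\Big).
\]
For $K=n^5$, this is $O(n^{-4})$ after polynomially many rollouts. The ball is therefore large enough for optimization, and the only obstacle is exploration.
\end{remark}

\subsection{Polynomial Sample Complexity at the Critical Radius}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\lambda,\epsilon,\delta\in(0,1]$, $R\geq1$ and $\iota=\log(2dHR/(\lambda\epsilon))$. Suppose that Assumption \ref{as} holds with $B=R/\lambda$ and
\[
\zeta\leq\frac{c_0\lambda\epsilon^2}{d\,\iota\,H^4R^2}.
\]
Then, for every $\mu$, Algorithm \ref{alg} with suitable inputs uses $\tilde O(d^3R^2H^2/\epsilon^2)$ episodes. With probability at least $1-\delta$, it returns a policy $\widehat\pi$ with $\cV_\lambda^{\widehat\pi}(\mu)\geq\max_\pi\cV_\lambda^\pi(\mu)-\epsilon$, where the maximum is over all policies.
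\end{theorem}
The proof is in Appendix \ref{app:upper}. At this radius the ball is invariant under \eqref{eq:npg}, so every policy in it can be followed to the optimum. Along the way $\varrho_\theta$ is only rescaled, up to reward shaping. Near the optimum it is almost linear in $\theta$. Hence the matrix $\cE(\pi,\theta)$ has approximate rank $d+1$.

\begin{remark}[Sharpness]
Take $K=1$ and $\rho=1-1/n$ in Theorem \ref{thm:lower}, and let $\epsilon=1/(20n^3)$. Then $d$, $H$, $R$, $1/\lambda$ and $1/\epsilon$ are polynomial in $n$, and $\zeta$ is exponentially smaller than the tolerance in Theorem \ref{thm:upper}. Every hypothesis of that theorem holds, except that the radius is $(1-1/H)R/\lambda$. Removing this thin shell changes the worst-case sample complexity from polynomial to exponential in $H$.
\end{remark}

\begin{remark}[Scope]
Both theorems are statistical, and we make no claim about the running time of Algorithm \ref{alg}. As in \cite{WAS,WWK}, the lower bound uses exponentially many actions, which the upper bound allows. We have not optimized the exponent in $d\leq(nK)^C$, and it is large.
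\end{remark}

\section{Conclusion and Future Work}
Uniform compatibility on a ball replaces an exploratory initial distribution when the ball has radius $R/\lambda$, and it can fail to do so when the ball is slightly smaller. Without regularization, no dimension-free multiple of the norm of the comparator is a sufficient radius.

Two questions remain. In our construction the dimension grows with the radius, so we do not settle the case in which $\lambda=0$ and compatibility holds on all of $\bR^d$. It would also be interesting to know whether the same threshold holds with polynomially many actions.

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We ignore the normalizations $\|\phi_{s,a}\|_2\leq1$ and $r\in[0,1]$ until the last step. Set
\begin{gather*}
\gamma=1-\tfrac1n,\quad N=2^n,\quad k=1000n^4K^2,\quad m=nk^4,\quad\nu=k^{-9},\quad\Lambda=\nu^{-2},\quad U=nKk\Lambda,\\
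R=n+\tfrac12,\qquad B=3K\sqrt n\,k\Lambda m/\gamma,\qquad\lambda=\rho R/B.
\end{gather*}
We write $f\approx g$ if $|f-g|\leq2^{-k}\,2^{Cn^2}\poly(k)$, uniformly over the arguments under consideration.

Choose unit vectors $v_1,\ldots,v_N$ whose Gram matrix $G$ satisfies $|G_{jb}-\nu^4|\leq\nu^7$ for $j\neq b$. By Hoeffding's inequality and a union bound, one can take $v_b=(\nu^2,\sqrt{1-\nu^4}\,v_b')$ with normalized random sign vectors $v'_b$ of dimension $4n\nu^{-14}$. Let
\[
\bar G=G-(1-\nu^4)I.
\]
All entries of $\bar G$, including the diagonal ones, are within $\nu^7$ of $\nu^4$.

Let $\bR^d$ be the orthogonal sum of $n-1$ copies of this space and two lines, spanned by unit vectors $e_0$ and $e_*$. For a level $l<n$, let $v_{l,b}$ be the vector $v_b$ in copy $l$. Let $v_{n,b}=e_*$. The instances are indexed by $i\in[N]$. In instance $i$, the label sets are $I_l=[N]$ for $l<n$ and $I_n=\{i\}$. Define
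\[
z_{l,b}(\theta)=\frac\gamma m\,\theta^\top v_{l,b},\qquad T(\theta)=1-\frac\lambda n\,\theta^\top e_0.
\]
Let $\Theta^+$ be the ball of radius $(1+\frac1{4n})B$. Since $\rho\leq1-1/n$,
\begin{equation}\label{eq:range}
\gamma\|\theta\|_2/m\leq U\quad\text{and}\quad|T-1|\leq1-\tfrac1{4n}\qquad\text{on }\Theta^+.
\end{equation}

\subsection{The Potentials}
Let $t_*=8nU$. Let $\tau$ be a random variable that equals $2k\Lambda$ with probability $1-1/k$ and is otherwise uniform on $[2k\Lambda,t_*]$. Put
\[
\chi(t)=\bE\,\sigma\Big(\frac{t-\tau}\Lambda\Big),\qquad S(z,T)=T\int_{-\infty}^{z/T}\chi(t)\,dt.
\]
The function $S$ is homogeneous of degree one, and $\partial_zS=\chi(z/T)\in[0,1]$. Define functions $y_l,\psi_l,\beta_l:\Theta^+\to\bR^N$ by $y_n=0$ and, for $l=n,\ldots,2$,
\begin{equation}\label{eq:rec}
\psi_l=\bar Gy_l,\qquad\beta_{l,b}=\mathbf 1\{b\in I_l\}\,S(z_{l,b}-\psi_{l,b},T),\qquad y_{l-1}=\tfrac12(y_l+\gamma^3\beta_l).
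\end{equation}
Thus $y_h=\gamma^3\sum_{l>h}2^{h-l}\beta_l$. Let $\kappa_n=\chi(z_{n,i}/T)$, and let $\kappa_l=(1-\nu^4)\chi((z_{l,i}-\psi_{l,i})/T)$ for $1<l<n$. Set
\begin{equation}\label{eq:w}
\alpha_n=1,\qquad\alpha_h=\gamma^3\sum_{l>h}2^{h-l}\kappa_l\alpha_l\quad(h<n),\qquad w(\theta)=ne_0+\sum_{l=1}^n\alpha_lv_{l,i}.
\end{equation}
Since $\alpha_l\in[0,1]$, we have $\|w(\theta)\|_2\leq R$. This will be the vector required by Assumption \ref{as}.

For a smooth function $f$, let $\cD f=(w(\theta)-\lambda\theta)^\top\nabla f+\lambda f$. Direct calculation gives
\begin{equation}\label{eq:D}
\cD(\theta^\top v)=w^\top v,\qquad\cD T=0,\qquad\cD\log Z_s=\bE_{a\sim\pi_\theta(\cdot|s)}w^\top\phi_{s,a}+\lambda\Ent(\pi_\theta(\cdot|s)).
\end{equation}

\begin{lemma}[Only the secret potential moves]\label{lem:move}
For $h<n$ and $b\in[N]$, we have $\frac m\gamma\cD y_{h,b}=\mathbf 1\{b=i\}\alpha_h$.
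\end{lemma}
\begin{proof}
Euler's identity for $S$ and $\cD T=0$ give $\cD S(f,T)=\chi(f/T)\,\cD f$. Hence $\frac m\gamma\cD\beta_{n,b}=\mathbf 1\{b=i\}\kappa_n\alpha_n$. If the lemma holds at a level $l<n$, then
\[
\tfrac m\gamma\cD(z_{l,b}-\psi_{l,b})=(G_{bi}-\bar G_{bi})\alpha_l=\mathbf 1\{b=i\}(1-\nu^4)\alpha_l,
\]
so $\frac m\gamma\cD\beta_{l,b}=\mathbf 1\{b=i\}\kappa_l\alpha_l$. Downward induction and \eqref{eq:w} finish the proof.
\end{proof}

For a label $j$, define a number $\nu_j$ and vectors $c,\bar c\in\bR^N$ as follows.
\begin{itemize}
\item If $j\neq i$, let $\nu_j=\nu^4$, $c_b=\bar G_{jb}$ and $\bar c_b=\nu^4$.
\item If $j=i$, let $\nu_j=\nu$ and $c_b=\bar c_b=\nu+(1-\nu)\mathbf 1\{b=i\}$.
\end{itemize}
In both cases $c_i=G_{ji}$. By Lemma \ref{lem:move}, the potential $\Psi_{h,j}=c^\top y_h$ satisfies
\begin{equation}\label{eq:target}
\tfrac m\gamma\cD\Psi_{h,j}=w^\top v_{h,j}\qquad(h<n).
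\end{equation}
Our task is to express $\Psi_{h,j}$ as a nonnegative combination of log-partition functions.

\subsection{Splitting Off a Small Holomorphic Correction}

\begin{lemma}[Deconvolution]\label{lem:dec}
There is a probability vector $\varpi$ on a finite set $\mathcal T\subset[k\Lambda,t_*+k\Lambda]$ with the following property. For $t\in\mathcal T$ there are numbers $a_t\in[0,k^3\Lambda]$ and functions $A_t(\psi,T)$, holomorphic near $\{|\psi|\leq1,\ |T-1|\leq1-\frac1{8n}\}$ and real at real arguments, that satisfy on this set
\begin{equation}\label{eq:A}
|A_t(0,T)-Ta_t|\leq Cn/\Lambda,\qquad|\partial_\psi A_t|\leq C.
\end{equation}
Moreover, for real arguments with $|z|\leq U$, $|\psi|\leq1$ and $|T-1|\leq1-\frac1{4n}$,
\begin{align}
S(z-\psi,T)&\approx\sum_t\varpi_t\,\sigma(z-tT)\,A_t(\psi,T),\label{eq:dec1}\\
\sum_t\varpi_t\spl(z-tT)&\approx\sum_t\varpi_t\,\sigma(z-tT)\,Ta_t.\label{eq:dec2}
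\end{align}
\end{lemma}
\begin{proof}
Let $\xi$ be uniform on the imaginary segment $\sqrt{-1}\,[-\pi,\pi]$. We first prove the exact identities
\begin{align*}
S(z-\psi,T)&=T\int\sigma(z-tT)\,\bE\chi\Big(t+\frac{\xi-\psi}T\Big)dt,\\
\int\spl(z-tT)\chi'(t)\,dt&=T\int\sigma(z-tT)\chi(t)\,dt.
\end{align*}
The second is integration by parts. For the first, both sides and their $z$-derivatives vanish as $z\to-\infty$. If $f$ is the second $z$-derivative of the left side, then that of the right side is $\sigma'*\bE f(\cdot+\xi)$. The function $f$ is holomorphic and exponentially decaying on the strip $|\operatorname{Im}z|\leq\pi$. Averaging over $\xi$ therefore multiplies its Fourier transform by $\sinh(\pi\omega)/(\pi\omega)$. This is the reciprocal of the Fourier transform of $\sigma'$, so the two second derivatives agree.

For $k\Lambda\leq t\leq t_*$, define
\[
a_t=\frac{\chi(t)}{\chi'(t)},\qquad A_t(\psi,T)=\frac T{\chi'(t)}\,\bE\chi\Big(t+\frac{\xi-\psi}T\Big).
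\]
For $t>t_*$, set $a_t=A_t=0$. If $t\leq2k\Lambda$, then $a_t\leq2\Lambda$, because $\sigma\leq2\sigma'$ on $(-\infty,0]$. On $[2k\Lambda,t_*]$, the uniform part of $\tau$ gives $\chi'\geq1/(4kt_*)$. Hence $a_t\leq4kt_*\leq k^3\Lambda$.

For real $x$ and complex $|u|\leq1$ we have $|\sigma'(x+u)|\leq C\sigma'(x)$. With Cauchy's estimate, this gives $|\chi'(t+u)|\leq C\chi'(t)$ and $|\chi''(t+u)|\leq C\chi'(t)/\Lambda$ for $|u|\leq\Lambda/2$. The shifts $(\xi-\psi)/T$ have modulus at most $34n$. The second bound in \eqref{eq:A} follows at once. The first follows from Taylor's formula, $\bE\xi=0$ and $|T|\geq1/(8n)$.

Finally, regard the integrals as expectations under the density $\chi'$. For $t<k\Lambda$, all integrands are at most $\poly(k)(1+|t|)e^{t/\Lambda-2k}$. For $t>t_*$, they are at most $Ce^{U-t/(4n)}$. Both ranges contribute $\approx0$. The mass of $\chi'$ outside $[k\Lambda,t_*+k\Lambda]$ is at most $2e^{-k}$. A sufficiently fine discretization of $\chi'$ on this interval, normalized to mass one, now gives \eqref{eq:dec1} and \eqref{eq:dec2}.
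\end{proof}

\begin{lemma}[Sparsity]\label{lem:sparse}
Let $\theta\in\Theta^+$ and $t\in\mathcal T$. Let $X$ contain each $b\in I_l$ independently with probability $\sigma(z_{l,b}-tT)$. Then $\bE|X|\leq0.13k$ and $\Pr(|X|>k)\leq2^{-k}$.
\end{lemma}
\begin{proof}
We may assume $l<n$. Suppose that $q$ labels have $z_{l,b}\geq k\Lambda/(8n)$. Summing over them and using \eqref{eq:range} gives $qk\Lambda/(8n)\leq U\sqrt{q+2\nu^4q^2}$. Hence $q\leq64n^4K^2(1+2\nu^4q)$, and so $q\leq0.128k$. Since $tT\geq k\Lambda/(4n)$, the other labels contribute at most $Ne^{-k\Lambda/(8n)}\leq1$ to $\bE|X|$. Finally, $\Pr(|X|\geq k)\leq(\bE|X|)^k/k!\leq(0.13e)^k\leq 2^{-k}$.
\end{proof}

For complex arrays $x=(x_{l,t,b})$, let $\|x\|=\max_l\sum_{t,b}|x_{l,t,b}|$. Define
\[
\Omega=\big\{(x,T):\|x\|\leq30k,\ |T-1|\leq1-\tfrac1{8n}\big\},\qquad x_{l,t,b}(\theta)=\mathbf 1\{b\in I_l\}\,\varpi_t\,\sigma(z_{l,b}-tT).
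\]
By Lemma \ref{lem:sparse}, $\|x(\theta)\|\leq k$ on $\Theta^+$.

\begin{lemma}[Small corrections]\label{lem:corr}
Fix $h<n$ and $j\in[N]$. For $h<g\leq n$ there are functions $F_g(x,T)$, holomorphic near $\Omega$ and real at real arguments, such that on $\Theta^+$
\begin{equation}\label{eq:split}
\Psi_{h,j}\approx\gamma^3\sum_{l>h}2^{h-l}\sum_{b\in I_l}\bar c_b\sum_t\varpi_t\spl(z_{l,b}-tT)+\sum_{g>h}F_g(x(\theta),T(\theta)).
\end{equation}
The function $F_g$ vanishes at $x=0$, involves only the levels $h+1,\ldots,g$ of $x$, and satisfies
\[
\sup_\Omega|F_g|\leq Cnk^5\nu\,\nu_j\,2^{h-g}.
\]
It is the same function in all instances $i\neq j$.
\end{lemma}
\begin{proof}
On $\Omega$, define $\tilde y,\tilde\psi,\tilde\beta$ by the recursion \eqref{eq:rec}, with its middle equation replaced by
\[
\tilde\beta_{l,b}=\sum_tx_{l,t,b}\,A_t(\tilde\psi_{l,b},T).
\]
Also let $\bar\beta_{l,b}=\sum_tx_{l,t,b}\,Ta_t$. These definitions do not involve $i$. Put $L=61k^4\Lambda$. By \eqref{eq:A} and downward induction, the $\ell_1$-norms of $\tilde\beta_l$, $\bar\beta_l$ and $\tilde y_l$ are at most $L$, and $\|\tilde\psi_l\|_\infty\leq2\nu^4L\leq1/2$. So all these functions are well defined and holomorphic.

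At $(x(\theta),T(\theta))$, compare the two recursions using \eqref{eq:dec1}. Each level adds an error $\approx0$ and multiplies the earlier errors by at most $CN$. By induction, $\|\psi_l\|_\infty\leq1$ and $\tilde y_l\approx y_l$. Define
\[
F=\gamma^3\sum_{l>h}2^{h-l}\big(c^\top\tilde\beta_l-\bar c^\top\bar\beta_l\big).
\]
Let $x^{\leq g}$ be $x$ with all levels beyond $g$ set to zero, and let $F_g(x,T)=F(x^{\leq g},T)-F(x^{\leq g-1},T)$. Then $F=\sum_gF_g$, and \eqref{eq:split} follows from \eqref{eq:dec2}.

To bound $F_g$, let $\Delta$ denote the change from $x^{\leq g-1}$ to $x^{\leq g}$. At both points $\tilde\psi_g=0$. By \eqref{eq:A},
\[
\|\Delta\tilde\beta_g-\Delta\bar\beta_g\|_1\leq Cnk\nu^2,\qquad\|\Delta\tilde y_{g-1}\|_1\leq L/2.
\]
For $l<g$ we have $\Delta\bar\beta_l=0$ and $\|\Delta\tilde\beta_l\|_1\leq Ck\nu^4\|\Delta\tilde y_l\|_1$. Thus $\|\Delta\tilde y_{l-1}\|_1\leq\frac12(1+Ck\nu^4)\|\Delta\tilde y_l\|_1$, which gives $\|\Delta\tilde y_l\|_1\leq2L\,2^{l-g}$. Summing over $l$,
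\[
|F_g|\leq C\,2^{h-g}\big(\|c-\bar c\|_\infty\,k^4\nu^{-2}+\|c\|_\infty\,nk^5\nu^2\big).
\]
If $j\neq i$, then $\|c-\bar c\|_\infty\leq\nu^7$ and $\|c\|_\infty\leq2\nu^4$. If $j=i$, then $c=\bar c$ and $\|c\|_\infty=1$. Both cases give the claimed bound.
\end{proof}

\subsection{The MDPs}
We describe each state by a list of \emph{options}. An option has a positive weight and a logit, which is a linear function of $\theta$ and thereby defines its feature vector. Its probability is proportional to its weight times the exponential of its logit. The weights will be implemented by duplicating actions.

Options are built from two kinds of components. The weights of the components multiply, and their logits add.
\begin{itemize}
\item A \emph{clock reading} is a multiple $u$ of $2^{-k}$ with $|u|\leq1-\frac1{6n}$. It has weight $e^{-k^2u^2/2}$ and logit $k^2u(T-1)$. Every option of every state contains $k^3$ readings $u_{p,q}$, where $p\in[k^2]$ and $q\in[k]$.
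\item A \emph{block} of level $l$ and offset $t\in\mathcal T$ selects a set $X\subset I_l$ with $|X|\leq k$. It has weight $e^{-t|X|}$ and logit $\sum_{b\in X}(z_{l,b}+t(1-T))$.
\end{itemize}
There are four kinds of states.
\begin{itemize}
\item The \emph{terminal state} $\bot$ is absorbing and has only the clock readings.
\item The \emph{atom} $(l,b)$, for $b\in I_l$, has the clock readings and the additional logit $\theta^\top v_{l,b}$. The atom $(n,i)$ is one and the same state in all instances. We call it the \emph{goal}, and it leads to $\bot$.
\item At the \emph{initial state} $s_0$, an option also selects a label $b\in[N]$, with logit $\gamma\theta^\top v_{1,b}$. It leads to the atom $(1,b)$.
\item A \emph{menu} has a list of blocks, which together select at most $m$ atoms, counted with multiplicity. An option leads to each selected atom with probability $1/m$, and otherwise to $\bot$.
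\end{itemize}
The reward is $r(s,a)=n\,e_0^\top\phi_{s,a}+\mathbf 1\{s\text{ is the goal}\}$.

It remains to define the transitions from an atom $(h,j)$ with $h<n$. They do not depend on the action. Let $\delta_{h,g}=2^{h-g}$ for $h<g<n$ and $\delta_{h,n}=2^{h+1-n}$, so that $\sum_{g\geq l}\delta_{h,g}=2^{h+1-l}$.

\textbf{Ordinary menus:} With probability $P_g=\frac12\gamma nk\,\nu_j\delta_{h,g}$, the atom leads to a menu of \emph{depth} $g$. Offsets $t_{l,p}$, for $h<l\leq g$ and $p\in[k^2]$, are drawn independently from $\varpi$ and are part of this state. For each $(l,p)$, the menu has $k$ blocks $X_{l,p,1},\ldots,X_{l,p,k}$ of level $l$ and offset $t_{l,p}$. The weight of each option is multiplied by an extra factor $W$, which we now define.

Put $\omega_g=\gamma^2P_g/m=\gamma^3\nu_j\delta_{h,g}/(2k^3)$, and expand
\[
F_g(x,T)/\omega_g=\sum_{p\geq1,\ p'\geq0}M_{p,p'}[x,\ldots,x]\,(T-1)^{p'}
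\]
with real symmetric $p$-linear forms $M_{p,p'}$. Suppose that $\|x^1\|,\ldots,\|x^p\|\leq k$. Cauchy's estimate for $F_g(\sum_as_ax^a,T)$ on the polydisc $|s_a|\leq30/p$, together with $p!\geq(p/e)^p$, gives
\begin{equation}\label{eq:cauchy}
|M_{p,p'}[x^1,\ldots,x^p]|\leq Cnk^8\nu\,(e/30)^p\,(1-\tfrac1{8n})^{-p'}.
\end{equation}
Let $X^{p,q}$ be the $0/1$ array whose $(l,t,b)$ entry is one when $h<l\leq g$, $t=t_{l,p}$ and $b\in X_{l,p,q}$. Then $\|X^{p,q}\|\leq k$. Set
\[
Y_q=\sum_{p,p'\leq k^2}M_{p,p'}[X^{1,q},\ldots,X^{p,q}]\,u_{1,q}\cdots u_{p',q},\qquad W=1+\sum_{q=1}^k\frac{Y_1\cdots Y_q}{q!}.
\]
Since $(1-\frac1{6n})/(1-\frac1{8n})\leq1-\frac1{24n}$, \eqref{eq:cauchy} gives $|Y_q|\leq Cn^2k^8\nu\leq1/2$. Hence $W\in[1/3,2]$, and the weights are positive.

\textbf{Express menus:} If $j=i$, then for each $l>h$ and $t\in\mathcal T$ the atom also leads, with probability $\gamma(1-\nu)2^{h-l}\varpi_t$, to a menu with $m$ blocks of level $l$ and offset $t$. These blocks may select only $\emptyset$ or $\{i\}$, and $W=1$.

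The probabilities listed for an atom sum to at most $\gamma+nk\nu\leq1$. The remaining probability leads to $\bot$. We let $\cS$ contain the menus of all instances, so that the instances differ only in the transitions from atoms.

Each state has at most $e^{\poly(k)}$ options, and their weights differ by factors of at most $e^{\poly(k)}$. We can therefore choose a common action set with $\log|\cA|\leq\poly(k)$ and duplicate the options, so that all normalized weights are matched within a factor $1\pm2^{-k}$. For the clock readings alone we fix one list of $|\cA|/N$ actions. The terminal state and the atoms use $N$ copies of this list, and $s_0$ uses one copy for each label.

Let $\cZ_s=\log Z_s-\log Z_\bot$. Then $\cZ_\bot=0$ and $\cZ_{(l,b)}=\theta^\top v_{l,b}$.

\begin{lemma}[Realization of the potentials]\label{lem:real}
For $h<n$ and $j\in[N]$, we have $\frac{\gamma^2}m\sum_sP(s|(h,j))\,\cZ_s\approx\Psi_{h,j}$ on $\Theta^+$.
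\end{lemma}
\begin{proof}
Fix an ordinary menu $s$ of depth $g$. Let $\bE_s$ denote expectation over its options at parameter $\theta$, without the factor $W$ and before rounding. Under $\bE_s$, all blocks and readings are independent. A block is the random set of Lemma \ref{lem:sparse}, conditioned on an event of probability at least $1-2^{-k}$. A reading is a Gaussian with mean $T-1$ and variance $k^{-2}$, discretized and truncated at distance at least $1/(12n)$ from its mean. So its mean is $\approx T-1$.

The variables $Y_q$ are independent and identically distributed under $\bE_s$. Hence $\bE_sW$ is the degree-$k$ Taylor polynomial of the exponential function at $\bE_sY_1$, and $\log\bE_sW\approx\bE_sY_1$. The partition function of the menu is the product of those of its components and $\bE_sW$. The clock factor cancels against $Z_\bot$, so
\[
\cZ_s\approx k\sum_{l=h+1}^g\sum_{p=1}^{k^2}\sum_{b\in I_l}\spl(z_{l,b}-t_{l,p}T)+\bE_sY_1.
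\]
Normalizing the weights adds no constant here. Indeed $\cZ_s(0)=0$, and the right side is $\approx0$ at $\theta=0$, where all blocks are empty with probability $\approx1$.

Now average over the offsets. The arrays $X^{1,1},\ldots,X^{k^2,1}$ become independent and identically distributed, with mean $\approx x(\theta)$ on the levels $h+1,\ldots,g$. By multilinearity, the mean of $Y_1$ is the truncated power series of $F_g/\omega_g$, evaluated at the means of the arrays and readings. By \eqref{eq:cauchy}, the omitted terms sum to $\approx0$, and the series is $\poly(k)$-Lipschitz in these means. So the average of $\cZ_s$ is
\[
\approx k^3\sum_{l=h+1}^g\sum_{b\in I_l}\sum_t\varpi_t\spl(z_{l,b}-tT)+F_g(x(\theta),T)/\omega_g.
\]
Multiply by $\omega_g=\gamma^2P_g/m$ and sum over $g$, using $k^3\sum_{g\geq l}\omega_g=\gamma^3\nu_j2^{h-l}$. This gives the right side of \eqref{eq:split} with $\nu_j$ in place of $\bar c_b$, which settles the case $j\neq i$.

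An express menu has $\cZ_s\approx m\spl(z_{l,i}-tT)$. For $j=i$, these menus contribute the missing term $\gamma^3(1-\nu)\sum_{l>h}2^{h-l}\sum_t\varpi_t\spl(z_{l,i}-tT)$.
\end{proof}

\subsection{Verification of Uniform Compatibility}
Fix $\theta\in\Theta$ and let $w=w(\theta)$. Our candidate for $\cQ_\lambda^{\pi_\theta}$ is
\[
f(s,a)=w^\top\phi_{s,a}+(n-1)\,\cD\log Z_\bot.
\]
By \eqref{eq:D} and $\gamma n=n-1$, its residual in the soft Bellman equation of $\pi_\theta$ is
\[
w^\top\phi_{s,a}-r(s,a)-\gamma\sum_{s'}P(s'|s,a)\,\cD\cZ_{s'}.
\]
The $e_0$-part of $w^\top\phi_{s,a}$ cancels against the reward, and $\cD\cZ_{(l,b)}=w^\top v_{l,b}$. So the residual is exactly zero at $\bot$, at the goal, at $s_0$, and at every menu, including the menus of other instances. At an atom $(h,j)$ with $h<n$, \eqref{eq:target} shows that it equals $\frac m\gamma\cD E$, where
\[
E=\Psi_{h,j}-\frac{\gamma^2}m\sum_sP(s|(h,j))\,\cZ_s.
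\]
By Lemma \ref{lem:real}, $E\approx0$ on $\Theta^+$.

We also have $\|\nabla^2E\|\leq2^{Cn^2}\poly(k)$ on $\Theta^+$. For $\cZ_s$, this holds because the features have norm $\poly(k)$. For $\Psi_{h,j}$, differentiate \eqref{eq:rec} twice. We have $|\partial_zS|\leq1$, the other derivatives of $S$ of order at most two are $\poly(k)$ in the relevant range, and the row sums of $\bar G$ are at most $N$.

A finite difference with step $2^{-k/2}$ now gives $\|\nabla E\|_2\leq2^{-k/2}2^{Cn^2}\poly(k)$ on $\Theta$. The residual obeys a bound of the same form. The Bellman operator is a $\gamma$-contraction and $k\geq1000n^4$, so
\begin{equation}\label{eq:Q}
\|\cQ_\lambda^{\pi_\theta}-f\|_\infty\leq2^{-k/3}.
\end{equation}
Centering at each state at most doubles the error. This proves (i).

\subsection{The Information-Theoretic Argument}
The clock readings contribute at most $k^5\lambda\leq1/\Lambda$ to $|r|$. The blocks contribute at most $m\lambda(t_*+k\Lambda)\leq3n^{3/2}R$. Hence, for large $n$,
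\begin{equation}\label{eq:size}
|r|\leq n^3/2,\qquad\|\phi_{s,a}\|_2\leq n^2.
\end{equation}
Let $\mathcal J(\pi)=\cV_\lambda^\pi(s_0)-n\lambda\log|\cA|$.

\textbf{Step 1: The comparator.} Let $\theta^\circ=(3k\Lambda m/\gamma)\sum_lv_{l,i}$, so that $\|\theta^\circ\|_2=B/K$. At $\theta^\circ$ we have $T=1$, $z_{l,i}=3k\Lambda$ and $|\psi_{l,i}|\leq1$. Hence every $\kappa_l$ is at least $1-2/k$. If all $\kappa_l$ were one, \eqref{eq:w} would give
\[
\alpha_1=\frac{\gamma^3}2\Big(\frac{1+\gamma^3}2\Big)^{n-2},
\]
which tends to $\frac12e^{-3/2}>0.111$. The true value is smaller by a factor no less than $(1-2/k)^n=1-o(1)$.

At $s_0$, the policy $\pi_{\theta^\circ}$ selects the label $i$ with probability $1-o(1)$. It is uniform among the actions of each label, so its entropy is at least $\log(|\cA|/N)$. At $\bot$ it is uniform, so $\cD\log Z_\bot\geq\lambda\log|\cA|-1/\Lambda$. By \eqref{eq:Q}, $\mathcal J(\pi_{\theta^\circ})\geq\gamma\alpha_1-o(1)\geq0.11$.

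\textbf{Step 2: A good policy must select $i$.} Let $\pi(i)$ be the probability that a policy $\pi$ selects the label $i$ at $s_0$. An atom with another label leads to a menu with probability at most $\eta=nk\nu^4$. If no menu is visited, all rewards are at most $1/\Lambda$. Since $\mathcal J$ is at most the unregularized value, \eqref{eq:size} gives
\[
\mathcal J(\pi)\leq n/\Lambda+n^4(\pi(i)+\eta)=n^4\pi(i)+o(1).
\]

\textbf{Step 3: The label $i$ stays hidden.} Consider a reference process in which every atom behaves as in the case $j\neq i$, except that a draw of depth $n$ leads to $\bot$. Ordinary menus of depth $g<n$ are the same in all instances $i\neq j$, so this process does not depend on $i$. It can be coupled with instance $i$ until an atom with label $i$ is visited or depth $n$ is drawn.

In the reference process, let $\epsilon_h$ be the largest probability, over all strategies, of eventually drawing depth $n$ after starting from an atom of level $h$. A menu of depth $g$ leads only to atoms of levels $h+1,\ldots,g$. By downward induction,
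\[
\epsilon_h\leq\eta\Big(2^{h+1-n}+\sum_{h<g<n}2^{h-g}\,2^{g-n}\Big)\leq2^{h-n}.
\]
Also, each episode visits fewer than $n$ atoms. Averaging over a uniformly random $i$, for any algorithm with at most $2^{n/2}$ episodes,
\[
\frac1N\sum_i\bE_i\,\widehat\pi(i)\leq\frac1N+2^{n/2}\Big(\frac nN+2^{1-n}\Big)=o(n^{-4}).
\]
Here $\bE_i$ is expectation in instance $i$. By Steps 1 and 2, some instance has $\mathcal J(\pi_{\theta^\circ})-\bE_i\mathcal J(\widehat\pi)\geq1/10$.

\textbf{Step 4: Normalization.} Replace $\phi$ by $\phi/n^2$, $r$ by $\frac12+r/n^3$, and $\lambda$ by $\lambda/n^3$. By \eqref{eq:size}, the normalizations now hold. The same policies correspond to the parameters $n^2\theta$, and all values are divided by $n^3$ up to an additive constant. Thus $B$ becomes $n^2B$ and $R$ becomes $R/n\in[1,2]$. The ratio $\lambda B/R=\rho$ is unchanged, the error decreases, and the gap becomes $1/(10n^3)$. Finally, $d$, $B$ and $\log|\cA|$ are $\poly(k)$. \qed

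\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $J=\lceil Cd\iota\rceil$ with $C$ large, and let $\Delta=\epsilon/(16\sqrt J)$. If $c_0$ is small enough, we may increase $\zeta$ and assume that $\zeta=\lambda\Delta^2/(400H^4R^2)$.

For $f:\cS\times\cA\to\bR$, define the seminorm
\[
\sn f=\min_{v\in\bR^{\cS}}\|f+\gamma Pv-v\|_\infty.
\]
It vanishes on constants. Note that $\|\varrho_\theta\|_\infty\leq3R$ on $\Theta$.

\begin{lemma}[Rescaling]\label{lem:scale}
For all $\theta\in\Theta$ and $\tau\in[0,1]$, there is a $\theta_\tau\in\Theta$ with $\sn{\varrho_{\theta_\tau}-\tau\varrho_\theta}\leq\zeta$.
\end{lemma}
\begin{proof}
Take $w$ from Assumption \ref{as}, and let $\theta'=(1-\eta)\theta+\eta w/\lambda$ with $\eta\in[0,1]$. Since $B=R/\lambda$, we have $\theta'\in\Theta$. Uniformly on $\Theta$,
\[
\varrho_{\theta'}=\varrho_\theta-\eta(w-\lambda\theta)^\top\nabla\log\pi_\theta+O(\eta^2).
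\]
Since $\theta^\top\nabla\log\pi_\theta=\log\pi_\theta+\Ent(\pi_\theta)$,
\[
\Xi_\lambda^{\pi_\theta}-\lambda\theta^\top\nabla\log\pi_\theta=\varrho_\theta+\gamma P\cV_\lambda^{\pi_\theta}-\cV_\lambda^{\pi_\theta}+\lambda\log|\cA|.
\]
Hence $\sn{\varrho_{\theta'}-(1-\eta)\varrho_\theta}\leq\eta\zeta+O(\eta^2)$. For $\tau>0$, take $p$ such steps with $(1-\eta)^p=\tau$. The accumulated error is at most $\zeta+O(\eta)$. Let $p\to\infty$ and use the compactness of $\Theta$. The case $\tau=0$ follows by one more limit.
\end{proof}

Fix $\theta_\star\in\Theta$ with $\sn{\varrho_{\theta_\star}}\leq\zeta$, and write $\pi_\star=\pi_{\theta_\star}$. Let $X(\pi)=H\,\bE_{d_\mu^\pi\circ\pi}\nabla\log\pi_\star$, so that $\|X(\pi)\|_2\leq2H$. From now on $\tau=\sqrt{\zeta\lambda}/(5HR)$, which lies in $[\zeta,1]$.

\begin{lemma}[Low rank]\label{lem:rank}
For every $\theta\in\Theta$ there are $c(\theta)\in\bR$ and $u(\theta)\in\bR^d$ with $\|u(\theta)\|_2\leq2R/\tau$ such that, for all policies $\pi$,
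\[
|\cE(\pi,\theta)-c(\theta)-X(\pi)^\top u(\theta)|\leq\Delta.
\]
\end{lemma}
\begin{proof}
Let $\ell=\log(\pi_{\theta_\tau}/\pi_\star)$. By Lemma \ref{lem:scale}, $\sn{\lambda\ell}\leq3R\tau+2\zeta\leq5R\tau$. Write $\lambda\ell=e+v-\gamma Pv$ with $\|e\|_\infty\leq5R\tau$. At each state, $\ell$ takes a nonnegative and a nonpositive value. Therefore $\|v\|_\infty\leq\|e\|_\infty+\gamma\|v\|_\infty$, and so $\|\ell\|_\infty\leq10HR\tau/\lambda$.

By Hoeffding's lemma, $\|\ell-(\theta_\tau-\theta_\star)^\top\nabla\log\pi_\star\|_\infty\leq\|\ell\|_\infty^2/2$. Let $u(\theta)=\lambda(\theta_\star-\theta_\tau)/\tau$. Since $\varrho_{\theta_\tau}=\varrho_{\theta_\star}-\lambda\ell$,
\[
\sn{\varrho_\theta-u(\theta)^\top\nabla\log\pi_\star}\leq\frac{2\zeta}\tau+\frac{50H^2R^2\tau}\lambda=20HR\sqrt{\zeta/\lambda}=\frac\Delta H.
\]
To conclude, note that $H\,\bE_{d_\mu^\pi\circ\pi}(v-\gamma Pv)=\bE_\mu v$ for all $v$ and $\pi$.
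\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The map $\theta\mapsto\varrho_\theta$ is $2\lambda$-Lipschitz. Hoeffding's inequality and a net of $\Theta$ show that $M=\tilde O(dR^2H^2/\Delta^2)$ samples per round give
\[
\sup_{\theta\in\Theta}|\widehat\cE_j(\theta)-\cE(\pi_{\theta_j},\theta)|\leq\Delta
\]
in all rounds, with probability at least $1-\delta$. We work on this event.

Let $\pi^*$ be optimal among all policies, and let $y_\star=\cE(\pi^*,\theta_\star)$. The values $\cE(\pi,\theta_\star)$ differ from each other by at most $2H\zeta\leq\Delta$. So $(\theta_\star,y_\star)$ is always feasible. Since cross-entropy is at least entropy,
\[
y_j\geq y_\star\geq\cV_\lambda^{\pi^*}(\mu)-H\lambda\log|\cA|.
\]
Also, $\cE(\pi_\theta,\theta)=\cV_\lambda^{\pi_\theta}(\mu)-H\lambda\log|\cA|$. A returned policy is therefore $(\epsilon/2+\Delta)$-optimal.

Suppose that no policy is returned. Let $a_j=(1,X(\pi_{\theta_j}))$ and $b_j=(y_j-c(\theta_j),-u(\theta_j))$. Then $\|a_j\|_2\leq3H$ and $\|b_j\|_2\leq L$, where $L=13HR/\tau$. By Lemma \ref{lem:rank},
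\[
|a_{j'}^\top b_j|\leq4\Delta\quad(j'<j),\qquad a_j^\top b_j\geq\epsilon/2-2\Delta\geq\epsilon/4.
\]
Let $\Sigma_j=(\Delta/L)^2I+\sum_{j'<j}a_{j'}a_{j'}^\top$. Then $b_j^\top\Sigma_jb_j\leq16J\Delta^2=\epsilon^2/16$, and the Cauchy--Schwarz inequality gives $a_j^\top\Sigma_j^{-1}a_j\geq1$. So $\det\Sigma_j$ at least doubles in every round, and
\[
2^J\leq(1+9JH^2L^2/\Delta^2)^{d+1}.
\]
The logarithm of the right side is $O(d(\iota+\log J))$, which contradicts the choice of $J$. The number of episodes is at most $JM=\tilde O(d^3R^2H^2/\epsilon^2)$.
\end{proof}

\end{document}
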